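\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\K}{\boldsymbol{\mathsf{K}}_{\N}}
\newcommand{\J}{\boldsymbol{\mathsf{J}}}
\newcommand{\Cov}{\boldsymbol{\mathsf{Cov}}}

\begin{document}
\title{A Short Proof of the General Derivative Identity for the
Conditional Mean Estimator in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

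\begin{abstract}
Let $\Y=\X+\N$, where $\X$ is an arbitrary random vector and $\N$ is
independent Gaussian noise with a positive definite covariance matrix $\K$.
Dytso, Poor and Shamai showed that, for a Markov chain
$\U\leftrightarrow\X\leftrightarrow\Y$ satisfying two moment conditions, the
Jacobian of $\y\mapsto\E[\U|\Y=\y]$ is $\K^{-1}\Cov(\X,\U|\Y=\y)$. The usual
proofs pass a derivative through an expectation and differentiate a
normalizing constant.

This paper gives a proof that does neither. The claimed tangent is itself a
weighted posterior mean of $\U$, and this gives an exact one-line formula for
its distance from the conditional expectation. An elementary bound on
$\eu^{s}-1-s$ finishes the argument. The proof needs only one of the two moment
conditions and comes with an explicit quadratic error bound.
\end{abstract}

\begin{IEEEkeywords}
Conditional mean estimator, conditional covariance, vector Gaussian noise,
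exponential tilting.
\end{IEEEkeywords}

\section{Introduction}
Let a random vector $\X\in\mathbb{R}^n$ be observed through the channel
\begin{equation}
\Y=\X+\N, \label{eq:model}
\end{equation}
where $\N\sim\mathcal{N}(\mathbf{0},\K)$ is independent of $\X$ and $\K$ is
positive definite. The law of $\X$ is unrestricted.

The subject of this paper is the main theorem of Dytso, Poor and Shamai
\cite[Thm.~1]{DPS}. It concerns a random vector $\U\in\mathbb{R}^m$ for which
$\U\leftrightarrow\X\leftrightarrow\Y$ is a Markov chain and
\begin{align}
\E\big[\|\U\| \,\big|\, \Y=\y\big]&<\infty, \quad \y\in\mathbb{R}^n,
\label{eq:cond1}\\
\E\big[\|\U\|\|\X\| \,\big|\, \Y=\y\big]&<\infty, \quad \y\in\mathbb{R}^n,
\label{eq:cond2}
\end{align}
and it asserts that
\begin{equation}
\J_{\y}\E[\U|\Y=\y]=\K^{-1}\Cov(\X,\U|\Y=\y), \quad \y\in\mathbb{R}^n.
\label{eq:main}
\end{equation}
Special cases include the variance identity of Hatsell and Nolte \cite{HN} and
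the moment recursion of Jaffer \cite{Jaffer}; see \cite{DPS} for many more.

The proof in \cite{DPS} differentiates Bayes' formula under the expectation. It
then removes the derivative of the output density by means of the
Tweedie--Robbins--Esposito (TRE) identity \cite{Robbins,Esposito}. Dytso and
Cardone \cite{DC} extend this computation to other channels. Recent derivations
also differentiate the posterior, and they either justify the interchange by
domination \cite[Lem.~21]{BD} or assume it \cite[Prop.~1]{GY}.

The simplest complete earlier argument that we know is the classical one for
exponential families. It writes the conditional mean as a ratio of two Laplace
transforms, differentiates each by dominated convergence
\cite[Thm.~2.7.1]{LR}, \cite[Ch.~2]{Brown}, and applies the quotient rule. The
scalar computation appears in \cite[Lem.~2.3]{BS}, and a version for general
perturbations of a posterior appears in \cite[Thm.~1]{GBJ}. We start from the
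same ratio, but replace both the differentiation of the transforms and the
quotient rule by one algebraic cancellation.

\paragraph*{Contribution} The paper proceeds as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and recalls Bayes' formula.
\item In Section~\ref{sec:proof}, Theorem~\ref{thm:main} proves
\eqref{eq:main} from \eqref{eq:cond1} alone, and
Corollary~\ref{cor:integral} recovers the integral form of the identity.
\item Section~\ref{sec:compare} separates the borrowed steps from the new one
and explains the role of the moment conditions.
\item Section~\ref{sec:conclusion} closes with Table~\ref{table}, which lists
the ingredients of each proof.
\end{itemize}

\section{Preliminaries: Notation and Bayes' Formula}
\label{sec:prelim}

\subsection{Notation}
Vectors are columns and $\|\cdot\|$ is the Euclidean norm. As in \cite{DPS},
the Jacobian of $\mathbf{g}:\mathbb{R}^n\to\mathbb{R}^m$ is the $n\times m$
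matrix with $(i,j)$ entry $\partial g_j/\partial y_i$. Thus $\mathbf{g}$ is
differentiable at $\y$ with Jacobian $\J$ if
$\mathbf{g}(\y+\h)=\mathbf{g}(\y)+\J^\T\h+o(\|\h\|)$. We write $\phi$ for the
density of $\N$ and abbreviate $\E[\,\cdot\,|\Y=\y]$ to $\E_{\y}[\,\cdot\,]$.
In this notation,
\begin{equation}
\Cov(\X,\U|\Y=\y)=\E_{\y}[\X\U^\T]-\E_{\y}[\X]\,\E_{\y}[\U^\T].
\end{equation}

\subsection{Bayes' Formula}
The Markov condition says that, given $(\U,\X)$, the output has density
$\y\mapsto\phi(\y-\X)$. Hence, for a function $W$ of $(\U,\X)$,
\begin{equation}
\E_{\y}[W]=\frac{\E[W\phi(\y-\X)]}{f_{\Y}(\y)}, \qquad
f_{\Y}(\y)=\E[\phi(\y-\X)]\in(0,\infty), \label{eq:bayes}
\end{equation}
whenever $W\ge0$ or the numerator converges absolutely. As in \cite{DPS}, this
formula specifies the conditional expectation at every $\y$. The mean
$\E_{\y}[\X]$ always exists, because
$\mathbf{x}\mapsto\|\mathbf{x}\|\phi(\y-\mathbf{x})$ is bounded.

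\section{A Short Proof of the Identity for the Conditional Expectation}
\label{sec:proof}

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, let $\U\leftrightarrow\X\leftrightarrow\Y$ be a
Markov chain that satisfies \eqref{eq:cond1}. Then \eqref{eq:cond2} holds, the
map $\y\mapsto\E[\U|\Y=\y]$ is differentiable on $\mathbb{R}^n$, and its
Jacobian is given by \eqref{eq:main}.
\end{theorem}

\begin{IEEEproof}
Fix $\y$ and let $\Z=\K^{-1}(\X-\E_{\y}[\X])$, so that
$\E_{\y}[\Z]=\mathbf{0}$. For $\h\in\mathbb{R}^n$, the ratio
$\phi(\y+\h-\X)/\phi(\y-\X)$ is a positive nonrandom multiple of
$\eu^{\h^\T\Z}$. Therefore, \eqref{eq:bayes} gives
\begin{equation}
\E_{\y+\h}[W]=\frac{\E_{\y}\big[W\eu^{\h^\T\Z}\big]}
{\E_{\y}\big[\eu^{\h^\T\Z}\big]}, \label{eq:tilt}
\end{equation}
with a finite denominator. Since
$\eu^{\|\Z\|}\le\sum_{\h\in\{-1,1\}^n}\eu^{\h^\T\Z}$, it follows from
\eqref{eq:cond1} and \eqref{eq:tilt} that
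\begin{equation}
a:=\E_{\y}\big[(1+\|\U\|)\,\eu^{\|\Z\|}\big]<\infty. \label{eq:finite}
\end{equation}
This implies \eqref{eq:cond2}, as $\X$ is an affine function of $\Z$. It also
makes every expectation below finite.

Now let $\|\h\|\le1$ and write $\eu^{\h^\T\Z}=1+\h^\T\Z+R$. The inequality
$\eu^s\ge1+s$ and the exponential series give
\begin{equation}
0\le R\le\sum_{k\ge2}\frac{\|\h\|^k\|\Z\|^k}{k!}\le\|\h\|^2\eu^{\|\Z\|}.
\label{eq:R}
\end{equation}
The tangent predicted by \eqref{eq:main} is
\begin{equation}
\bl:=\E_{\y}[\U]+\big(\K^{-1}\Cov(\X,\U|\Y=\y)\big)^\T\h
=\E_{\y}\big[(1+\h^\T\Z)\,\U\big]. \label{eq:tangent}
\end{equation}
The weight $1+\h^\T\Z$ has mean one, so
$\E_{\y}[(1+\h^\T\Z)(\U-\bl)]=\mathbf{0}$. Thus, when we take $W=\U-\bl$ in
\eqref{eq:tilt}, only $R$ survives in the numerator:
\begin{equation}
\boxed{\;\E_{\y+\h}[\U]-\bl=\frac{\E_{\y}[(\U-\bl)R]}{1+\E_{\y}[R]}.\;}
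\label{eq:exact}
\end{equation}
The denominator is at least one. Also $\|\bl\|\le a$ by \eqref{eq:tangent},
and $a\ge1$, so $\|\U-\bl\|\le a(1+\|\U\|)$. Hence, by \eqref{eq:R},
\begin{equation}
\big\|\E_{\y+\h}[\U]-\bl\big\|\le a^2\|\h\|^2, \qquad \|\h\|\le1,
\label{eq:error}
\end{equation}
which proves both differentiability at $\y$ and \eqref{eq:main}.
\end{IEEEproof}

\begin{example*}
Take $n=1$, unit noise variance, $U=X$ uniform on $\{-1,1\}$, and $y=0$. Then
$Z=X$ and $\ell=h$. The numerator in \eqref{eq:exact} is $\sinh h-h\cosh h$ and
the denominator is $\cosh h$. Their ratio is $\tanh h-h$, in agreement with
$\E[X|Y=h]=\tanh h$.
\end{example*}

The identity is also stated in \cite{DPS} as a line integral. That form follows
under the same single moment condition.

\begin{corollary}\label{cor:integral}
Under the assumptions of Theorem~\ref{thm:main}, the map
$\y\mapsto\E_{\y}[\U]$ is infinitely differentiable. For $1\le j\le m$ and
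every piecewise continuously differentiable path $\gamma$ from $\mathbf{0}$ to
$\y$,
\begin{equation}
\E_{\y}[U_j]=\E_{\mathbf{0}}[U_j]
+\int_\gamma \K^{-1}\Cov(\X,U_j|\Y=\mathbf{t})\cdot\mathrm{d}\mathbf{t}.
\label{eq:line}
\end{equation}
\end{corollary}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:integral}.
\end{IEEEproof}

\begin{remark}
The TRE identity, which is an input to the proof in \cite{DPS}, is a by-product
here. Applying $\E_{\y}$ to the ratio $\phi(\y+\h-\X)/\phi(\y-\X)$ gives
\begin{equation}
\log\frac{f_{\Y}(\y+\h)}{f_{\Y}(\y)}
=\h^\T\K^{-1}(\E_{\y}[\X]-\y)-\tfrac12\h^\T\K^{-1}\h+\log(1+\E_{\y}[R]).
\end{equation}
The last two terms are $O(\|\h\|^2)$, by \eqref{eq:R} and by \eqref{eq:finite}
with $\U=\mathbf{0}$. Therefore
$\nabla_{\y}\log f_{\Y}(\y)=\K^{-1}(\E_{\y}[\X]-\y)$.
\end{remark}

\section{On the Earlier Proofs and the Moment Conditions}
\label{sec:compare}

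\subsection{The Classical Argument}
The tilting formula \eqref{eq:tilt} is standard. So is the use of finitely many
tilts to bound exponential moments and remainders, as in \eqref{eq:finite} and
\eqref{eq:R}; see \cite{LR,Brown}. Centering at a fixed base point is a common
way to shorten posterior derivative formulas \cite[App.~A.3]{GB}. Writing the
error of a ratio as an averaged residual is familiar from ratio estimation
\cite[Ch.~6]{Cochran}, and linear weights are used alongside exponential ones
in survey calibration \cite{DS}.

The step that we have not seen before is to subtract the whole tangent $\bl$
inside \eqref{eq:tilt}, which produces \eqref{eq:exact}. After
\eqref{eq:finite}, the classical argument bounds the difference quotients of
$\eu^{\h^\T\Z}$, passes to the limit in the numerator and in the denominator,
and combines the two derivatives by the quotient rule. In \eqref{eq:exact}, the
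constant and linear terms have already cancelled. No limit is taken inside an
expectation, and the final estimate needs only that the denominator is at least
one. Beyond Bayes' formula, the only properties of expectation that we use are
linearity and monotonicity.

\subsection{The Moment Conditions}
In \cite[App.~A]{DPS}, the interchange of derivative and expectation is
justified by checking that the differentiated integrand is integrable at the
given $\y$. This is where \eqref{eq:cond2} enters. The usual Leibniz rule asks
for more, namely an integrable bound that holds throughout a neighborhood of
$\y$. The next example shows that the moment conditions at $\y$ alone are not
enough.

\begin{example*}
Let $X$ and $N$ be independent standard normal variables, and let
$U=\eu^{X^2}/(1+X^4)$. The posterior density is proportional to
$\eu^{xy-x^2}$. Hence, for a constant $c(y)>0$,
\begin{equation}
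\E_y\big[U|X|^k\big]
=c(y)\int_{\mathbb{R}}\frac{|x|^k\eu^{xy}}{1+x^4}\,\mathrm{d}x,
\qquad k=0,1.
\end{equation}
Both moments are finite at $y=0$, yet $\E_y[U]=\infty$ for every $y\ne0$.
\end{example*}

The example does not contradict \cite[Thm.~1]{DPS}, whose conditions are
imposed at every point. It shows that a complete proof at $\y$ has to use them
at other points. Our proof does so once, in \eqref{eq:finite}.

\section{Conclusion and Outlook}
\label{sec:conclusion}
The identity of Dytso, Poor and Shamai follows from the exact formula
\eqref{eq:exact} and the bound \eqref{eq:R}. Table~\ref{table} compares the
three proofs. Relative to \cite{DPS}, the new proof is much shorter and drops a
hypothesis. The classical argument is already short and also avoids
\eqref{eq:cond2}. Relative to it, the gain lies in needing fewer tools and in
the explicit bound \eqref{eq:error}.

The constant $a^2$ in \eqref{eq:error} is crude and can grow quickly with $n$.
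Since \eqref{eq:exact} is exact, it may be a useful starting point for sharper
bounds under assumptions on the prior.

\begin{table}[h]
\caption{Ingredients of the Three Proofs.}\label{table}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Ingredient} & \textbf{Proof in \cite{DPS}} & \textbf{Classical proof}
& \textbf{Section~\ref{sec:proof}}\\ \hline
Bayes' formula & yes & yes & yes\\ \hline
Exponential bound from other outputs & not given & yes & yes\\ \hline
Limit or derivative inside an expectation & yes & yes & no\\ \hline
Quotient rule and derivative of the normalizer & yes & yes & no\\ \hline
TRE identity & yes & no & no\\ \hline
Condition \eqref{eq:cond2} as a hypothesis & yes & no & no\\ \hline
\end{tabular}
\end{table}

\appendices
\section{Proof of Corollary~\ref{cor:integral}}
\label{app:integral}
Let $\mathcal{W}$ be the set of real functions $W$ of $(\U,\X)$ such that
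$\E_{\y}[|W|]<\infty$ for all $\y$. It contains the coordinates of $\X$ and of
$\U$. For $W\in\mathcal{W}$, the chain $W\leftrightarrow\X\leftrightarrow\Y$ is
Markov. Theorem~\ref{thm:main} therefore shows that $X_iW\in\mathcal{W}$ for
each $i$, and that $\y\mapsto\E_{\y}[W]$ is differentiable with
\begin{equation}
\nabla_{\y}\E_{\y}[W]=\K^{-1}\big(\E_{\y}[\X W]-\E_{\y}[\X]\,\E_{\y}[W]\big).
\end{equation}
Hence the algebra generated by the functions $\y\mapsto\E_{\y}[W]$,
$W\in\mathcal{W}$, consists of differentiable functions and is closed under
partial differentiation. All its members are thus infinitely differentiable.
The fundamental theorem of calculus along $\gamma$, applied to $\E_{\y}[U_j]$,
gives \eqref{eq:line}.

\end{document}
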